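\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\CKL}{C_{\mathrm{KL}}}
\newcommand{\creg}{c_{\mathrm{reg}}}
\newcommand{\Nf}{\mathsf{N}_{\mathrm{frac}}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\Lu}{\mathsf{L}_{\mathrm{unif}}}
\newcommand{\sK}{\mathsf{K}}
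\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Td}{T^{\mathrm{DEC}}}
\newcommand{\Ts}{T^\star}
\newcommand{\Tb}{\overline{T}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\decc}{\mathsf{dec}^{\mathrm c}}
\newcommand{\deco}{\mathsf{dec}^{\mathrm o}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Fractional Covering with Contexts:\\ Context-Free Bounds for Decision Making\\ and a Characterization of Contextual Bandit Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chen2024} characterize the sample complexity of convex decision making problems, up to a square, by the Decision-Estimation Coefficient (DEC) and the fractional covering number. Their theorem requires all models to lie within bounded KL divergence of one reference. When the learner sees contexts drawn from an unknown distribution on $\cX$, this leaves an extra gap of $\log|\cX|$, which can be unbounded even for easy problems. We remove this gap. Our main tool is a bagging construction that turns fractional covers for known context distributions into a cover computed from unlabeled contexts. Using it, we (i) characterize the sample complexity of every problem that is convex at each context, up to a square and with no dependence on $\cX$, and (ii) characterize learnability for every stochastic contextual bandit class on countable spaces. For finite action sets or convex classes, learnability is equivalent to a uniform bound on the fixed-distribution fractional covering numbers. We also strengthen the fractional covering lower bound for bandits by a factor of $1/\Delta$ at accuracy $\Delta$, which is optimal up to logarithms.
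\end{abstract}

\section{Introduction}

A basic goal in interactive decision making is to determine, from a model class alone, the number of rounds $\Ts(\Delta)$ needed to reach average regret $\Delta$. The Decision-Estimation Coefficient \citep{foster2021,foster2023} gives a lower bound $\Td$ that reflects the cost of exploration. \citet{chen2024} account for the cost of estimation through the fractional covering number $\Nf$. For convex classes they prove, informally,
\begin{equation}\label{eq:old}
\max\Big\{\Td,\ \frac{\log\Nf}{\CKL}\Big\}\ \lesssim\ \Ts\ \lesssim\ \Td\cdot\log\Nf,
\end{equation}
where $\CKL$ bounds the divergence of every model from a single reference model. When $\CKL=O(1)$, this determines $\Ts$ up to a square.

The condition $\CKL=O(1)$ fails once each round begins with a context $x\sim\nu$ and $\nu$ is unknown. No reference is close to all point masses, so $\CKL\ge\log|\cX|$. The resulting gap comes from the complexity measure itself. The quantity $\Nf$ asks for one distribution over policies that works for every $\nu$, although a learner can adapt to the contexts it has seen. As a result, $\Nf$ is infinite for some two-armed problems that are solved in $\tO(\Delta^{-2})$ rounds (Example~\ref{ex:monotone}).

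A natural repair is to exchange two quantifiers and let the distribution over policies depend on $\nu$. The lower bound then holds without the factor $\log|\cX|$. The difficulty moves to the upper bound: the learner does not know $\nu$, cannot estimate it in total variation, and the covers for two different distributions need not resemble each other. Does the exchanged quantity still control the sample complexity? We show that it does for convex classes, and that it can fail to do so in general.

\subsection{Contributions}

\paragraph{Covers from unlabeled contexts (Section~\ref{sec:cover}).}
Let $\sL$ be the logarithm of the fractional covering number for a known $\nu$, maximized over $\nu$. Let $\Lambda$ be the same quantity for the convex hull of the class at a single context. We have $\Lambda\le1+\log|\cA|$ for an action set $\cA$, and $\Lambda\le\sL$ for convex classes. Theorem~\ref{thm:exchange} shows that $\tO(\sL\Lambda/\Delta)$ unlabeled contexts suffice to build a cover whose cost is $\tO(\sL)$, almost as if $\nu$ were known.

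\paragraph{Sample complexity without $\log|\cX|$ (Section~\ref{sec:convex}).}
Our main result, Theorem~\ref{thm:main}, needs the divergence to be bounded only \emph{given the context}. If that bound is $O(1)$ and the class is convex at each context, then informally
\[
\max\{\Td,\sK\}\ \lesssim\ \Ts\ \lesssim\ \Td\cdot\sK ,
\]
where $\sK$ is the complexity of the best data-dependent cover. Since $\log\Nf/(1+\log|\cX|)\lesssim\sK\lesssim\log\Nf$, this tightens both sides of \eqref{eq:old}. With one context it reduces to \eqref{eq:old}. For contextual bandits we obtain a version that involves only the DEC and ordinary fractional covering numbers:
\[
\max\Big\{\Td+\frac\Lambda\Delta,\ \sL\Big\}\ \lesssim\ \Ts\ \lesssim\ \Big(\Td+\frac\Lambda\Delta\Big)\cdot\sL .
\]
The lower bound $\Lambda/\Delta$ improves that of \citet{chen2024} even when there are no contexts.

\paragraph{Contextual bandit learnability (Section~\ref{sec:learn}).}
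A class is learnable if and only if $\sK$ is finite at every scale. If the action set is finite or the class is convex at each context, this holds if and only if $\sL$ is finite at every scale. We give a class with neither property for which $\sL$ is finite and the regret is linear.

\paragraph{Scope.}
We do not remove the square in \eqref{eq:old}. As in \citet{chen2024}, the quantitative upper bounds take a finite action set, the bounds through $\Td$ use a regularity condition, and the algorithms are not computationally efficient. We do not know whether the term $\sL\Lambda/\Delta$ is needed in the last upper bound.

\subsection{Preliminaries}

We write $\cP(\Omega)$ for the set of distributions on $\Omega$ and $\co$ for the set of finite mixtures. The squared Hellinger distance is $D^2_{\mathrm H}(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The letter $C$ denotes a universal constant that may change between occurrences, and $\tO(u)$ denotes a quantity at most $Cu\log^C(2+u)$. Theorem numbers for \citet{chen2024} refer to the arXiv version.

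\section{Contextual Decision Making}\label{sec:setting}

Fix a countable context space $\cX$, a countable action space $\cA$, and a standard Borel observation space with a known reward function $R$. A model $M$ assigns an observation distribution $M(x,a)$ to each context and action. Its mean reward is $f^M(x,a)=\E_{o\sim M(x,a)}R(o)\in[0,1]$.

The learner knows a class $\cM$. The environment fixes $M\in\cM$ and an arbitrary $\nu\in\cP(\cX)$. In round $t$, the learner sees an independent context $x_t\sim\nu$, chooses $a_t$, and observes $o_t\sim M(x_t,a_t)$. For an action $a$ and a policy $\pi\in\Pi=\cA^{\cX}$, define the gaps
\[
g^M(x,a)=\sup_{a'}f^M(x,a')-f^M(x,a),\qquad g^M_\nu(\pi)=\E_{x\sim\nu}\,g^M(x,\pi(x)).
\]
The minimax regret and the sample complexity are
\[
\Reg^\star(T)=\inf_{\mathrm{algorithms}}\ \sup_{M,\nu}\ \E\sum_{t=1}^Tg^M(x_t,a_t),\qquad
\Ts(\Delta)=\inf\{T\ge1:\Reg^\star(T)\le\Delta T\}.
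\]
When $|\cX|=1$, this is the reward maximization setting of \citet{chen2024}. We treat two types of feedback.
\begin{itemize}
\item \emph{Structured observations}: the observations are arbitrary, and $R$ takes values in $[0,1]$.
\item \emph{Gaussian bandits}: $M(x,a)=\mathcal N(f^M(x,a),1)$ and $R(o)=o$.
\end{itemize}
Let $\cM_x=\{M(x,\cdot):M\in\cM\}$ and $\cF_x=\{f^M(x,\cdot):M\in\cM\}$. We call $\cM$ \emph{convex at each context} if every $\cM_x$ is convex (for structured observations) or every $\cF_x$ is convex (for Gaussian bandits).

\begin{assumption}[Conditional regularity]\label{as:kl}
There are a kernel $M_0$ and a constant $\CKL\ge1$ with $\KL{M(x,a)}{M_0(x,a)}\le\CKL$ for all $M\in\cM$, $x\in\cX$ and $a\in\cA$.
\end{assumption}

From now on $\CKL$ denotes this conditional constant. For Gaussian bandits we can take $\CKL=1$, whatever $\cX$ is.

\subsection{Complexity measures}

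\paragraph{Fractional covering numbers.}
For $\cF\subseteq[0,1]^{\cA}$, let
\[
\Nf(\cF,\Delta)=\inf_{\rho\in\cP(\cA)}\ \sup_{f\in\cF}\ \frac1{\rho(a:\sup f-f(a)\le\Delta)},
\qquad \Lambda(\Delta)=1+\sup_x\log\Nf(\co\cF_x,\Delta).
\]
The two orders of quantifiers discussed in the introduction give
\begin{align*}
\Lu(\Delta)&=1+\inf_{p\in\cP(\Pi)}\ \sup_\nu\ \sup_{M\in\cM}\ \log\frac1{p(g^M_\nu\le\Delta)},\\
\sL(\Delta)&=1+\sup_\nu\ \inf_{p\in\cP(\Pi)}\ \sup_{M\in\cM}\ \log\frac1{p(g^M_\nu\le\Delta)}.
\end{align*}
Up to the added $1$, the first is the quantity $\log\Nf$ in \eqref{eq:old}. Taking $\nu$ to be a point mass shows that $\Lambda\le\sL$ when $\cM$ is convex at each context.

\paragraph{Decision-Estimation Coefficient.}
For $M,\bar M\in\co\cM_x$, let $D^2(M(a),\bar M(a))$ be the squared Hellinger distance for structured observations, and $(f^M(a)-f^{\bar M}(a))^2$ for Gaussian bandits. In both cases
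\begin{equation}\label{eq:D}
D\le1,\qquad |f^M(a)-f^{\bar M}(a)|\le\sqrt2\,D,\qquad \KL{M(a)}{\bar M(a)}\ge D^2/3 .
\end{equation}
For Gaussian bandits, the last inequality holds because $\bar M(a)$ is sub-Gaussian with variance proxy $5/4$. The constrained and offset DECs are
\begin{align*}
\decc_\eps&=\sup_{x,\bar M}\ \inf_{p\in\cP(\cA)}\ \sup_M\ \big\{\E_{a\sim p}\,g^M(a)\ :\ \E_{a\sim p}D^2(M(a),\bar M(a))\le\eps^2\big\},\\
\deco_\gamma&=\sup_{x,\bar M}\ \inf_{p\in\cP(\cA)}\ \sup_M\ \E_{a\sim p}\big[g^M(a)-\gamma D^2(M(a),\bar M(a))\big],
\end{align*}
where $M$ and $\bar M$ range over $\co\cM_x$. We set
\[
\Td(\Delta)=\inf\{\eps^{-2}:0<\eps\le\Delta,\ \decc_\eps\le\Delta\}.
\]

\subsection{Background on characterizations of learnability}

\paragraph{Bandits and decision making.}
The fractional covering number extends the maximin volume of \citet{hy2023}. It characterizes learnability for noisy bandits without contexts \citep{chen2024,hw2025}, and its value on the convex hull does so for adversarial bandits \citep{hw2026}. \citet{cr2025} and \citet{liu2025} trade exploration against estimation by grouping models. Their general upper bounds pay for the logarithm of the number of groups.

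\paragraph{Contextual bandits.}
Upper bounds are usually stated through the size or entropy of the reward class \citep{fr2020}, or through the size or Natarajan dimension of a policy class \citep{erez2026}. These quantities are not lower bounds for every class. The closest result to ours is Theorem F.4 of \citet{chen2024}, which is \eqref{eq:old} with $\log|\cX|$ in the denominator. They remark that this factor disappears if the context distribution is known or can be estimated. We are not aware of earlier work that removes it for an arbitrary unknown distribution.

\paragraph{Known and unknown marginals.}
In binary classification, finite covers characterize learnability under a fixed marginal \citep{bi1991}. A bound on their size that holds for all marginals is equivalent to finite VC dimension, while a bound over a restricted family of marginals does not imply learnability \citep{dkrz1994}. The classical proof of the positive result uses uniform convergence. We cannot use it here, because a cover may choose among many near-optimal actions and may choose differently for each $\nu$. A similar obstacle arises for partial concept classes \citep{ahhm2021}. The quantity $\Lu$ is analogous to the representation dimension of \citet{bns2013}, which can be far larger than the VC dimension \citep{fx2015}.

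\section{A General Covering Bound}\label{sec:cover}

In this section we define covers that depend on unlabeled contexts. We show that every learning algorithm yields such a cover, and then construct one from fixed-distribution covers.

\begin{definition}[Data-dependent cover]\label{def:cover}
An \emph{$(n,B,\Delta)$-cover} is a map $S\mapsto P_S$ from $\cX^n$ to $\cP(\Pi)$ with the following property. For every $M\in\cM$ and $\nu\in\cP(\cX)$, there are distributions $Q_S\in\cP(\Pi)$ such that
\[
\E_{S\sim\nu^n}\KL{Q_S}{P_S}\le B,\qquad \E_{S\sim\nu^n}\E_{\pi\sim Q_S}\,g^M_\nu(\pi)\le\Delta .
\]
We call $B$ the \emph{cost}, and set $\sK(\Delta)=1+\inf\{n+B:\text{an $(n,B,\Delta)$-cover exists}\}$.
\end{definition}

Like $\Nf$, the quantity $\sK$ depends only on the gaps and involves no interaction. It is a KL form of the non-uniform covers of \citet{hklm2024}, and is related to the stochastic sequential covers of \citet{wu2023}.

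\begin{theorem}[Data-dependent covering lower bound]\label{thm:lower}
Under Assumption~\ref{as:kl}, $\sK(2\Delta)\le3\,\CKL\,\Ts(\Delta)$.
\end{theorem}

\begin{proof}
We use the ghost data of \citet{chen2024}, but keep the true contexts. Let $T=\Ts(\Delta)<\infty$, and take an algorithm with worst-case regret at most $2\Delta T$. Before round $t$, it has an action distribution for every possible context. Sampling all of these independently gives a policy $\pi_t$ that is independent of $x_t$, and we may take $a_t=\pi_t(x_t)$.

Let $\tau$ be uniform on $\{1,\dots,T\}$. Given $S=(x_1,\dots,x_T)$, let $Q_S$ and $P_S$ be the laws of $\pi_\tau$ when the observations come from $M$ and from $M_0$, respectively. The chain rule and data processing give $\KL{Q_S}{P_S}\le T\CKL$. The expected gap of $\pi_\tau$ under $M$ is the average regret, which is at most $2\Delta$. Hence $S\mapsto P_S$ is a $(T,T\CKL,2\Delta)$-cover.
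\end{proof}

\subsection{Recovering the fractional covering number}

We use the following form of Fano's inequality.

\begin{lemma}\label{lem:fano}
If $g\ge0$ and $\E_Q\,g\le\Delta$, then $\log\big(1/P(g\le2\Delta)\big)\le2\KL QP+2$.
\end{lemma}

\begin{proof}
The event $V=\{g\le2\Delta\}$ has $Q(V)\ge1/2$. By data processing, $\KL QP\ge Q(V)\log(1/P(V))-\log2$.
\end{proof}

\begin{proposition}\label{prop:compare}
For every $\Delta>0$,
\[
\sK(\Delta)\le\Lu(\Delta),\qquad \Lu(2\Delta)\le3(1+\log|\cX|)\,\sK(\Delta),\qquad \sL(2\Delta)\le3\,\sK(\Delta).
\]
\end{proposition}

\begin{proof}
For the first bound take $n=0$, and let $Q$ be $p$ conditioned on $\{g^M_\nu\le\Delta\}$. For the others, fix an $(n,B,\Delta)$-cover and let $Q=\E_{S\sim\nu^n}Q_S$. If $\cX$ is finite and $p$ is the average of $P_S$ over uniform $S\in\cX^n$, then $\KL Qp\le n\log|\cX|+B$. If $p=\E_{S\sim\nu^n}P_S$, then $\KL Qp\le B$. Apply Lemma~\ref{lem:fano} in each case.
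\end{proof}

\subsection{Exchanging the quantifiers}

Our main technical result is a converse to the last inequality of Proposition~\ref{prop:compare}. It requires neither convexity nor Assumption~\ref{as:kl}.

\begin{theorem}[Covers from unlabeled contexts]\label{thm:exchange}
Let $\Delta\in(0,1/2]$, and suppose that $\sL=\sL(\Delta)$ and $\Lambda=\Lambda(\Delta)$ are finite. For every $n\ge2$ there is an $(n,B,\Delta')$-cover with
\[
B=C\,\sL\log n,\qquad \Delta'=C\Big(\Delta+\frac{\sL\Lambda\log^2n}{n}\Big).
\]
In particular, $\sK(C\Delta)\le\tO(\sL\Lambda/\Delta)$.
\end{theorem}

The proof is in Appendix~\ref{app:exchange}. It uses covers only for finitely supported $\nu$, so the supremum defining $\sL$ may be restricted to these.

\paragraph{Idea of the construction.}
The cover for an empirical distribution gives good actions on the sample, but says nothing about a new context $x$. Adding $x$ to the sample may change the cover completely. We therefore describe a policy by the vector $b$ of its actions on $m$ \emph{probe} contexts, a description that makes sense for every cover.

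We draw the policy from the cover for the probes together with a random half of a larger \emph{pool}. After a smoothing step, $b$ carries only $O(m\Lambda)$ nats of information about which half was used. So for most $x$ in the pool, a vector $b$ generated without $x$ could just as well have been generated with $x$. In that case we condition on $b$ and on the inclusion of $x$, and read off an action at $x$. Otherwise we abstain. We then repeat the construction on the contexts where we abstained.

The construction borrows several ideas. Averaging over random subsamples is bagging \citep{breiman1996}, and \citet{sbw2024} showed that it makes any bounded algorithm stable. Bounding the information about independent inclusion bits is the basis of conditional mutual information bounds \citep{sz2020}. Priors that depend symmetrically on a sample come from transductive PAC-Bayes theory \citep{catoni2007}. The final repetition is a simple form of boosting by filtering \citep{schapire1990}.

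\section{Application to Contextual Decision Making: Learnability and Sample Complexity}

We first turn covers into regret bounds and sharpen the lower bound for bandits (Section~\ref{sec:bounds}). We then characterize learnability (Section~\ref{sec:learn}) and the sample complexity of convex classes (Section~\ref{sec:convex}). Omitted proofs are in Appendix~\ref{app:apps}.

\subsection{Regret bounds through fixed-distribution covers}\label{sec:bounds}

\begin{theorem}[Regret upper bound]\label{thm:regret}
Let $\cA$ be finite and let Assumption~\ref{as:kl} hold. For all $\Delta\in(0,1/2]$, $\gamma>0$ and $T\ge2$,
\begin{align}
\Reg^\star(T)&\le T(\Delta+\deco_\gamma)+C(1+\gamma)\,\sK(\Delta),\label{eq:regK}\\
\Reg^\star(T)&\le T(C\Delta+\deco_\gamma)+C\gamma\,\sL(\Delta)\log^2T+C\,\sL(\Delta)\Lambda(\Delta)\log^3T.\label{eq:regL}
\end{align}
\end{theorem}

For example, $\deco_\gamma\le C|\cA|/\gamma$ for every class \citep{fr2020,foster2021}. Thus
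\[
\Reg^\star(T)\le C\Delta T+C\sqrt{|\cA|\,\sL(\Delta)\,T}\,\log T+C\,\sL(\Delta)\log(e|\cA|)\log^3T .
\]
Corollary F.5 of \citet{chen2024} has $\Lu$ under the square root in place of $\sL$.

The last term of \eqref{eq:regL} contributes $\sL\cdot\Lambda/\Delta$ to the sample complexity. The next result shows that the factor $\Lambda/\Delta$ is itself a lower bound for convex bandit classes, apart from an additive term of order $\Delta^{-1}\log(2/\Delta)$.

\begin{theorem}[Sharper lower bound for bandits]\label{thm:bandit}
For Gaussian bandits, every $x\in\cX$ and every $\Delta\in(0,1)$,
\[
\Ts(\Delta)\ \ge\ \frac{\log\Nf(\cF_x,4\Delta)-\log(2/\Delta)-2}{3\Delta}.
\]
\end{theorem}

Corollary 15 of \citet{chen2024} gives a bound of order $\log\Nf$. We gain the factor $1/\Delta$ by choosing a reference model whose divergence is bounded by the regret. This device is familiar from instance-dependent lower bounds \citep[see, e.g.,][]{gms2019}.

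\begin{proof}
Let $\nu$ be the point mass at $x$ and let $T=\Ts(\Delta)<\infty$. Take an algorithm with regret at most $2\Delta T$. The grid $\{0,\Delta,2\Delta,\dots\}\cap[0,1]$ has at most $2/\Delta$ points. For a grid point $v$, let $P_v$ be the law of the action in a uniformly random round when all rewards are $\mathcal N(v,1)$.

Fix $f\in\cF_x$ with gap function $g$, and let $Q$ be the corresponding law under $f$. Choose $v$ with $v\le\sup f<v+\Delta$. Then $-g(a)\le f(a)-v\le\Delta$, so $(f(a)-v)^2\le g(a)+\Delta^2$. Therefore
\[
\KL Q{P_v}\le\frac12\,\E\sum_{t=1}^T(f(a_t)-v)^2\le\frac32\Delta T .
\]
Since $\E_Q\,g\le2\Delta$, Lemma~\ref{lem:fano} gives $P_v(g\le4\Delta)\ge e^{-3\Delta T-2}$. The uniform mixture of the $P_v$ then shows that $\Nf(\cF_x,4\Delta)\le(2/\Delta)e^{3\Delta T+2}$.
\end{proof}

\begin{example}[Tightness]
We use a version of the ``cheating code'' of \citet{foster2021}. For $\theta\in\{0,1\}^k$, there are $k$ code arms with means $\theta_i/2$, and $2^k$ prize arms. Prize arm $\theta$ has mean $1$ and the others have mean $0$. Then $\Nf=2^k$ at every scale below $1/2$. Pulling each code arm $O(\log(2k/\Delta))$ times identifies $\theta$ with probability at least $1-\Delta/2$. Hence $\Ts(\Delta)=\tO(k/\Delta)$.
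\end{example}

\subsection{Application: Contextual bandit learnability}\label{sec:learn}

We call $\cM$ \emph{learnable} if $\Ts(\Delta)<\infty$ for all $\Delta>0$. In this subsection $\cA$ may be infinite.

\begin{theorem}[Learnability]\label{thm:learn}
Let Assumption~\ref{as:kl} hold, as it does for every Gaussian bandit class.
\begin{enumerate}
\item $\cM$ is learnable if and only if $\sK(\Delta)<\infty$ for all $\Delta>0$.
\item If $\cA$ is finite or $\cM$ is convex at each context, then $\cM$ is learnable if and only if $\sL(\Delta)<\infty$ for all $\Delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity in both parts follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:compare}.

For sufficiency in part 1, take an $(n,B,\Delta)$-cover with $\Delta<1$. By Lemma~\ref{lem:fano}, the distribution $p=\E_{S\sim\nu^n}P_S$ satisfies $p(g^M_\nu\le2\Delta)\ge e^{-2B-2}$. The learner can draw one policy from $p$ by observing $n$ contexts. It draws $J=\lceil e^{2B+2}\log(1/\Delta)\rceil$ independent policies. With probability at least $1-\Delta$, one of them has gap at most $2\Delta$. Running UCB with these policies as arms gives regret at most $J(n+C)+3\Delta T+C\sqrt{JT\log T}$, uniformly in $M$ and $\nu$. Hence $\Ts(4\Delta)<\infty$.

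In part 2, finiteness of $\sL$ implies finiteness of $\Lambda$. Theorem~\ref{thm:exchange} then shows that $\sK$ is finite at every scale.
\end{proof}

The hypothesis in part 2 cannot be dropped. Consequently, the factor $\Lambda$ cannot be deleted from Theorem~\ref{thm:exchange}.

\begin{proposition}\label{prop:counter}
There is a Gaussian bandit class with $\sL(\Delta)\le3+1/\Delta$ for all $\Delta>0$, and $\Reg^\star(T)\ge T/2$ for all $T$.
\end{proposition}

\subsection{Improved characterization for convex classes}\label{sec:convex}

To compare the offset and constrained DECs, we use a weaker form of Assumption 3 of \citet{chen2024}.

\begin{assumption}[Regular DEC]\label{as:reg}
There is $\creg\ge1$ such that $\decc_{\eps'}/\eps'\le\creg\max\{\decc_\eps/\eps,\,1\}$ whenever $0<\eps\le\eps'\le1$.
\end{assumption}

Their assumption also places a floor on the DEC, which forces $\Ts(\Delta)\gtrsim\Delta^{-2}$. We omit that floor and state the lower bounds for $\Tb(\Delta)=\max\{\Ts(\Delta),\Delta^{-2}\}$.

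\begin{theorem}[Main result]\label{thm:main}
Let $\cA$ be finite, let $\cM$ be convex at each context, and let Assumptions~\ref{as:kl} and~\ref{as:reg} hold. Put $\sE(\Delta)=\Td(\Delta)+\Lambda(\Delta)/\Delta$. For every $\Delta\in(0,1/2]$,
\begin{align}
\max\Big\{\Td(C\Delta),\ \frac{\sK(C\Delta)}{\CKL},\ \frac{\sL(C\Delta)}{\CKL}\Big\}&\le C\,\Tb(\Delta),\label{eq:mainlow}\\
\Tb(C\creg\Delta)&\le\tO\Big(\min\big\{\Td(\Delta)\,\sK(\Delta),\ \sE(\Delta)\,\sL(\Delta)\big\}\Big).\label{eq:mainup}
\end{align}
For Gaussian bandits, we also have $\sE(C\Delta)\le C\,\Tb(\Delta)$.
\end{theorem}

Neither $|\cX|$ nor $|\cA|$ enters these bounds, even through the logarithmic factors. The upper bound does not use convexity.

Suppose that $\CKL$ and $\creg$ are constants. Up to logarithmic factors and a constant rescaling of $\Delta$, the pair $(\Td,\sK)$ then determines $\Tb$ to within a square. The explicit pair $(\sE,\sL)$ does the same for Gaussian bandits. For structured observations, the explicit pair $(\Td,\sL)$ determines $\Tb$ to within the power $5/2$, because $\Lambda\le\sL$ and $1/\Delta\le\sqrt{\Td(\Delta)}$.

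\begin{example}[An unbounded improvement]\label{ex:monotone}
Let $\cX$ be totally ordered and let $\cA=\{0,1\}$. Consider Gaussian bandits in which $f(x,0)=1/2$ and $f(\cdot,1)$ is any nondecreasing function into $[0,1]$. This class is convex at each context.

An optimal policy is the indicator of an upper set, and upper sets are nested. Given $\nu$, choose one upper set with mass in each interval $[j\Delta,(j+1)\Delta)$ that contains such a mass. This shows $\sL(\Delta)\le1+\log(2/\Delta)$. We also have $\decc_\eps\le2\eps$. Indeed, if the reference has $\bar f(1)=1/2-u$, play action $1$ always when $u\le\eps$, and with probability $\eps^2/u^2$ otherwise. Theorem~\ref{thm:main} therefore gives $\Ts(\Delta)=\tO(\Delta^{-2})$ for every $\cX$.

Now suppose that $\cX$ contains $2^h-1$ points. Let $f(\cdot,1)$ jump from $0$ to $1$ at one of the $2^h$ positions they define, chosen uniformly. Let $\nu$ be uniform on the $h$ points that binary search visits. Any fixed policy errs at these points independently with probability $1/2$, so its gap is at most $1/8$ with probability at most $e^{-h/8}$. Hence $\Lu(1/8)\ge h/8$, in line with \citet{fx2015}. The upper bound in \eqref{eq:old} thus grows at least like $\log|\cX|$, and is infinite when $\cX$ is infinite.
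\end{example}

\appendix

\section{Technical Tools}

We use three standard facts.

\paragraph{Gibbs variational principle.} For bounded $G$, we have $-\log\E_Pe^{-G}=\min_Q\{\KL QP+\E_QG\}$, and the minimum is attained at $Q\propto e^{-G}P$. Also, $\E_Q\log\frac{dP'}{dP}\le\KL QP$ for every distribution $P'\ll P$.

\paragraph{Sampling without replacement} \citep[Theorem 4]{hoeffding1963}. The expectation of a continuous convex function of the sum of $m$ draws from a finite population is no larger without replacement than with replacement.

\paragraph{Minimax theorem} \citep{fan1953}. Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $V$ be convex. If $\Phi:U\times V\to\mathbb R$ is convex and lower semicontinuous in $u$ and affine in $v$, then $\min_u\sup_v\Phi=\sup_v\min_u\Phi$.

\begin{lemma}\label{lem:bits}
Let $\sigma\sim\mu$ be a random bit vector. Call coordinate $i$ \emph{unbalanced} if $\mu(\sigma_i=1)\notin[1/4,3/4]$. At most $8\KL\mu{\mathrm{Unif}}$ coordinates are unbalanced.
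\end{lemma}

\begin{proof}
By subadditivity of entropy, the divergences of the marginals from a fair bit sum to at most $\KL\mu{\mathrm{Unif}}$. By Pinsker's inequality, each unbalanced coordinate contributes at least $1/8$.
\end{proof}

\section{Proofs from Section~\ref{sec:cover}}\label{app:exchange}

Throughout this section, fix $\Delta\in(0,1/2]$ and write $d=\sL(\Delta)$ and $k=\Lambda(\Delta)$. Both are at least $1$. By the definitions, we can choose distributions $p_\nu\in\cP(\Pi)$ and $\rho_x\in\cP(\cA)$ such that
\[
p_\nu(g^M_\nu\le\Delta)\ge e^{-d}\quad\forall M\in\cM,\qquad
\rho_x(a:\sup f-f(a)\le\Delta)\ge e^{-k}\quad\forall f\in\co\cF_x .
\]

\subsection{Smoothing the actions}

Any action can be replaced by a random action that is almost as good under every model and has bounded density with respect to $\rho_x$. This is the only step of the construction that uses the convex hull. \citet{hw2026} make a related use of the convex hull to obtain finite families of action distributions.

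\begin{lemma}\label{lem:smooth}
For every $x$ and $a$ there is $\kappa_x(\cdot\mid a)\in\cP(\cA)$ such that $\kappa_x(\cdot\mid a)\le e^k\rho_x$ pointwise, and
\[
\E_{a'\sim\kappa_x(\cdot\mid a)}\,g^M(x,a')\le g^M(x,a)+\Delta\qquad\forall M\in\cM .
\]
\end{lemma}

\begin{proof}
The set $U=\{\kappa\in\cP(\cA):\kappa\le e^k\rho_x\}$ is convex, and it is compact in $\ell_1$ by dominated convergence. Let $\Phi(\kappa,f)=f(a)-\E_\kappa f$ on $U\times\co\cF_x$. For each $f$, conditioning $\rho_x$ on the $\Delta$-optimal actions of $f$ gives some $\kappa\in U$ with $\Phi(\kappa,f)\le\Delta$. By the minimax theorem, a single $\kappa\in U$ achieves this for all $f$.
\end{proof}

\subsection{A cover that may abstain}

A \emph{partial policy} is a map $\phi:\cX\to\cA\cup\{\bot\}$. We set $g^M(x,\bot)=0$, which defines $g^M_\nu(\phi)$.

\begin{lemma}\label{lem:partial}
For every $n\ge0$ and $S\in\cX^n$ there are distributions $P_S$ and $Q^M_S$, $M\in\cM$, on partial policies with the following property. For all $M$ and $\nu$, if $S\sim\nu^n$ and $\phi\sim Q^M_S$, then
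\[
\E\,\KL{Q^M_S}{P_S}\le3d,\qquad
\E\,\nu(\phi=\bot)\le\frac12+\frac{Cdk}{n+1},\qquad
\E\,g^M_\nu(\phi)\le C\Delta+\frac{Cdk}{n+1}.
\]
\end{lemma}

\begin{proof}
If $n<500dk$, let all the distributions be the point mass at $\phi\equiv\bot$. Otherwise set
\[
m=\Big\lfloor\min\Big\{\frac n{250k},\frac d\Delta\Big\}\Big\rfloor,\qquad r=n-m,\qquad B=d+2m\Delta .
\]
The minimum is at least $2d$, and $m$ is at least half of it. Hence $m\ge d$, and
\begin{equation}\label{eq:params}
B\le3d,\qquad B\le2m,\qquad r\ge249mk,\qquad \frac Bm\le4\Delta+\frac{500dk}n .
\end{equation}
Split $S$ into probes $s_1,\dots,s_m$ and a pool $w_1,\dots,w_r$. Add a test context $w_0$ to the pool, and write $z=(S,w_0)$.

\emph{The bagged experiment.} Given $z$, let $\sP_z$ be the law of the triple $(\sigma,b,c)$ generated as follows.
\begin{enumerate}
\item Draw $\sigma=(\sigma_0,\dots,\sigma_r)$ uniformly from $\{0,1\}^{r+1}$. The \emph{bag} is the list of all probes together with those $w_i$ for which $\sigma_i=1$. Let $\hat\nu$ be its empirical distribution.
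\item Draw $\pi\sim p_{\hat\nu}$.
\item Independently draw $b_j\sim\kappa_{s_j}(\cdot\mid\pi(s_j))$ for $1\le j\le m$, and $c_i\sim\kappa_{w_i}(\cdot\mid\pi(w_i))$ for $0\le i\le r$.
\end{enumerate}
This law depends on neither $M$ nor $\nu$. Now fix $M$, write $g=g^M$, and define
\[
G(b)=\sum_{j=1}^mg(s_j,b_j),\qquad F_z=-\log\E_{\sP_z}e^{-G},\qquad \sQ_z=e^{F_z-G}\,\sP_z .
\]
The density $e^{F_z-G}$ is a function of $b$. Therefore
\begin{equation}\label{eq:same}
\sQ_z(\sigma,c\mid b)=\sP_z(\sigma,c\mid b).
\end{equation}
Below, $\E_z$ and $\Pr_z$ refer to $z\sim\nu^{n+1}$. Under this law for $z$, followed by $\sQ_z$, the pool indices $0,\dots,r$ play symmetric roles.

\emph{Step 1: the cost of tilting.} Let $\sP'_z$ be the same experiment with $p_{\hat\nu}$ conditioned on $\{g^M_{\hat\nu}\le\Delta\}$. Then $\KL{\sP'_z}{\sP_z}\le d$. By Lemma~\ref{lem:smooth}, under $\sP'_z$ the average gap of the smoothed actions over the bag has expectation at most $2\Delta$. Given $\sigma$, the contexts in the bag are i.i.d.\ and are treated symmetrically. So each probe has expected gap at most $2\Delta$. The variational principle gives
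\begin{equation}\label{eq:F}
\E_zF_z\le d+2m\Delta=B .
\end{equation}
The same argument applies when both experiments are conditioned on $\sigma_0=0$, and gives
\begin{equation}\label{eq:F0}
\E_z\big[-\log\E_{\sP_z}[e^{-G}\mid\sigma_0=0]\big]\le B .
\end{equation}

\emph{Step 2: the tilted law is accurate on the whole bag.} Let $\bar g$ be the average gap of the smoothed actions over the bag. Draw $z\sim\nu^{n+1}$ and run $\sP_z$. Given $\sigma$, the gaps in the bag are exchangeable. Given also their multiset, the probe gaps are therefore $m$ draws without replacement. Since $e^{-u}\le1-u/2$ on $[0,1]$, Hoeffding's theorem bounds the conditional expectation of $e^{-G}$ by $(1-\bar g/2)^m\le e^{-m\bar g/2}$. Hence $\E_z\E_{\sP_z}e^{m\bar g/2-G}\le1$. By Jensen's inequality,
\[
\E_z\E_{\sQ_z}\Big[\frac{m\bar g}2\Big]\le\E_z\log\E_{\sQ_z}e^{m\bar g/2}
=\E_zF_z+\E_z\log\E_{\sP_z}e^{m\bar g/2-G}\le B .
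\]
The bag has at most $m+r+1\le2(r+1)$ entries, so $\sum_i\sigma_i\,g(w_i,c_i)\le2(r+1)\bar g$. By symmetry of the pool,
\begin{equation}\label{eq:acc}
\E_z\E_{\sQ_z}\big[\sigma_0\,g(w_0,c_0)\big]\le4B/m .
\end{equation}

\emph{Step 3: the inclusion of $w_0$ is hard to detect.} Let $\mathcal E=\{z:\sQ_z(\sigma_0=0)\ge1/4\}$. Since $G\ge0$, we have $\KL{\sQ_z}{\sP_z}\le F_z$. Apply Lemma~\ref{lem:bits} to the law of $\sigma$ under $\sQ_z$. By symmetry and \eqref{eq:F},
\begin{equation}\label{eq:E}
\Pr\nolimits_z(z\notin\mathcal E)\le\frac{8B}{r+1}.
\end{equation}
Next let $\rho(b)=\prod_j\rho_{s_j}(b_j)$. Lemma~\ref{lem:smooth} gives $\sP_z(b\mid\sigma)\le e^{mk}\rho(b)$. We also have $\sP_z(b)\ge e^{-F_z}\sQ_z(b)$. Using \eqref{eq:same} and Bayes' rule,
\begin{align*}
\E_{b\sim\sQ_z}\KL{\sP_z(\sigma\in\cdot\mid b)}{\mathrm{Unif}}
&=\E_{\sQ_z}\log\frac{\sP_z(b\mid\sigma)}{\sP_z(b)}\\
&\le mk+F_z+\E_{\sQ_z}\log\frac{\rho(b)}{\sQ_z(b)}\ \le\ mk+F_z .
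\end{align*}
Call $b$ \emph{usable for $z$} if $\sP_z(\sigma_0=1\mid b)\ge1/4$. Lemma~\ref{lem:bits}, symmetry and \eqref{eq:F} give
\begin{equation}\label{eq:usable}
\E_z\,\sQ_z(b\text{ is not usable for }z)\le\frac{8(mk+B)}{r+1}.
\end{equation}

\emph{Step 4: the cover.} Define
\[
P^0(b)=\sP_z(b\mid\sigma_0=0),\qquad Q^0(b)=\sQ_z(b\mid\sigma_0=0)\ \propto\ e^{-G(b)}P^0(b).
\]
Both depend on $z$ only through $S$. From $b$ we generate a partial policy $\phi$, independently at each $x\in\cX$, as follows. Put $z=(S,x)$. If $b$ is usable for $z$, draw $\phi(x)$ from $\sP_z(c_0\in\cdot\mid b,\sigma_0=1)$. Otherwise set $\phi(x)=\bot$. This rule does not depend on $M$.

Let $P_S$ and $Q^M_S$ be the laws of $\phi$ when $b\sim P^0$ and $b\sim Q^0$, respectively. By data processing and \eqref{eq:F0},
\[
\E\,\KL{Q^M_S}{P_S}\le\E\,\KL{Q^0}{P^0}\le\E\big[-\log\E_{P^0}e^{-G}\big]\le B\le3d .
\]
To evaluate $\phi$, draw the test context $w_0\sim\nu$. For $z\in\mathcal E$ we have $Q^0(b)\le4\sQ_z(b)$. Then \eqref{eq:E}, \eqref{eq:usable} and \eqref{eq:params} give
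\[
\E\,\nu(\phi=\bot)\le\frac{8B+32(mk+B)}{r+1}\le\frac{112}{249}<\frac12 .
\]
If $z\in\mathcal E$ and $b$ is usable, then \eqref{eq:same} gives $Q^0(b)\le16\,\sQ_z(b,\sigma_0=1)$. It also shows that $\phi(w_0)$ has law $\sQ_z(c_0\in\cdot\mid b,\sigma_0=1)$. Hence, by \eqref{eq:acc} and \eqref{eq:E},
\[
\E\,g^M_\nu(\phi)\le\Pr\nolimits_z(z\notin\mathcal E)+16\,\E_z\E_{\sQ_z}\big[\sigma_0\,g(w_0,c_0)\big]\le\frac{72B}m .
\]
The last inequality in \eqref{eq:params} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exchange}}

Let $J=\lceil\log_2n\rceil$, and take $J$ disjoint blocks of $n_0=\lfloor n/J\rfloor$ contexts from $S$. Set $V_1=\cX$. For $j=1,\dots,J$, do the following.
\begin{enumerate}
\item Let $S_j$ be the list of contexts in block $j$ that lie in $V_j$, and let $n_j$ be its length.
\item Draw $\phi_j$ from the distribution $P_{S_j}$ of Lemma~\ref{lem:partial}.
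\item Set $V_{j+1}=V_j\cap\{\phi_j=\bot\}$.
\end{enumerate}
The output policy follows $\phi_j$ on $V_j\setminus V_{j+1}$ and plays a fixed action on $V_{J+1}$. Its law is our cover. The distribution $Q_S$ required by Definition~\ref{def:cover} is obtained by drawing $\phi_j\sim Q^M_{S_j}$ instead. All expectations below refer to this second process, with $S\sim\nu^n$.

Condition on the first $j-1$ blocks and partial policies, and let $u_j=\nu(V_j)$. Then $n_j$ is binomial with parameters $n_0$ and $u_j$, which implies
\[
\E\Big[\frac{u_j}{n_j+1}\Big]\le\frac1{n_0+1}\le\frac Jn .
\]
Given also $n_j$, the entries of $S_j$ are i.i.d.\ from $\nu(\cdot\mid V_j)$. So Lemma~\ref{lem:partial} applies with this distribution. (If $u_j=0$, the stage contributes nothing.)

By the chain rule and data processing, the total cost is at most $3dJ$. Put $\eta=CdkJ/n$. The other two bounds of the lemma give
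\[
\E u_{j+1}\le\tfrac12\E u_j+\eta,\qquad
\E\sum_{x\in V_j}\nu(x)\,g^M(x,\phi_j(x))\le C\Delta\,\E u_j+\eta .
\]
The first implies $\E u_j\le2^{1-j}+2\eta$. The expected gap of the output is therefore at most
\[
\sum_{j=1}^J\big(C\Delta\,\E u_j+\eta\big)+\E u_{J+1}\le C\Big(\Delta+J\eta+\frac1n\Big)\le C\Big(\Delta+\frac{dk\log^2n}n\Big).
\]
For the bound on $\sK$, take $n=\lceil(dk/\Delta)\log^2(2dk/\Delta)\rceil$. \qed

\section{Proofs from Section 4}\label{app:apps}

\subsection{Proof of Theorem~\ref{thm:regret}}

We use exploration-by-optimization \citep{lg2021,foster2022} with a non-uniform prior, as in \citet{chen2024}. The next lemma is essentially known. We prove the contextual form that we need, using the logarithmic objective of \citet{xz2023}.

\begin{lemma}\label{lem:exo}
Let $\cA$ be finite and let Assumption~\ref{as:kl} hold. For every $P\in\cP(\Pi)$, $\gamma>0$ and $T\ge1$, there is an algorithm such that, for all $M\in\cM$, $\nu\in\cP(\cX)$ and $Q\in\cP(\Pi)$,
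\[
\E\sum_{t=1}^Tg^M(x_t,a_t)\le T\big(\E_Q\,g^M_\nu+\deco_\gamma\big)+3\gamma\big(\KL QP+2\big).
\]
\end{lemma}

\begin{proof}
Let $\lambda=3\gamma$ and $\eta=1/(T+1)$. Fix $x\in\cX$ and $q\in\cP(\cA)$. We claim that there are $p\in\cP(\cA)$ and distributions $\xi(\cdot\mid a,o)\ge\eta q$ on the support of $q$ such that
\begin{equation}\label{eq:onestep}
\E_{a\sim p}\Big[f^M(a^\star)-f^M(a)-\lambda\,\E_{o\sim M(a)}\log\frac{\xi(a^\star\mid a,o)}{q(a^\star)}\Big]\le\deco_\gamma+\frac\lambda T
\end{equation}
for all $M\in\cM_x$ and all $a^\star$ in the support of $q$.

To prove the claim, change variables to $u(a^\star,a,o)=p(a)\xi(a^\star\mid a,o)$, with $u(a^\star,a,\cdot)\in L^2(M_0(x,a))$. The constraints are $u\ge\eta\,p(a)q(a^\star)$ and $\sum_{a^\star}u=p(a)$. They define a bounded, closed, convex set of pairs $(p,u)$ in a Hilbert space, which is weakly compact. The left side of \eqref{eq:onestep} is convex in $(p,u)$, because $(s,t)\mapsto s\log(s/t)$ is convex. It is norm continuous, because the integrand is bounded and continuous on the constraint set and $M(a)\ll M_0(x,a)$. Hence it is weakly lower semicontinuous.

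By the minimax theorem, it suffices to bound the left side on average over any finitely supported prior on $(M,a^\star)$, with $(p,\xi)$ allowed to depend on the prior. Let $\bar M=\E M$ and $M_{a^\star}=\E[M\mid a^\star]$. Both lie in $\co\cM_x$. Let $\xi_0$ be the posterior of $a^\star$ given $(a,o)$, and take $\xi=(1-\eta)\xi_0+\eta q$. The expected divergence of $\xi_0$ from $q$ is at least the mutual information between $a^\star$ and $o$. So for each $a$, by \eqref{eq:D},
\[
\E\log\frac{\xi(a^\star\mid a,o)}{q(a^\star)}\ge\log(1-\eta)+\E\,\KL{M_{a^\star}(a)}{\bar M(a)}
\ge-\frac1T+\frac13\,\E\,D^2(M_{a^\star}(a),\bar M(a)).
\]
Also $\E[f^M(a^\star)-f^M(a)]\le\E\,g^{M_{a^\star}}(a)$. Taking the infimum over $p$ proves the claim.

The algorithm starts from $P_1=P$. In round $t$, let $q_t$ be the law of $\pi(x_t)$ for $\pi\sim P_t$. To keep all choices measurable, let $q'_t$ be the first rational distribution, in a fixed enumeration, that has the same support as $q_t$ and satisfies $q'_t\ge e^{-1/T}q_t$. Take the pair $(p_t,\xi_t)$ given by the claim for $(x_t,q'_t)$. Play $a_t\sim p_t$ and update
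\[
\frac{dP_{t+1}}{dP_t}(\pi)=\frac{\xi_t(\pi(x_t)\mid a_t,o_t)}{q_t(\pi(x_t))}.
\]
This density has mean $1$ under $P_t$ and is bounded below by $\eta/e$. So every $P_t$ is a distribution equivalent to $P$.

We may assume $Q\ll P$. Draw $\pi\sim Q$ independently of the interaction. Almost surely $\pi(x_t)$ lies in the support of $q_t$. Apply \eqref{eq:onestep} with $a^\star=\pi(x_t)$, replace $q_t'$ by $q_t$ at a cost of $\lambda/T$, and sum over $t$. This gives
\[
\E\sum_{t=1}^Tg^M(x_t,a_t)-T\,\E_Q\,g^M_\nu\le T\deco_\gamma+2\lambda+\lambda\,\E\log\frac{dP_{T+1}}{dP}(\pi).
\]
The last expectation is at most $\KL QP$.
\end{proof}

To prove \eqref{eq:regK}, take an $(n,B,\Delta)$-cover. Play arbitrarily for $n$ rounds to collect $S$, and then apply Lemma~\ref{lem:exo} with prior $P_S$. Later contexts are independent of $S$, so we may use $Q=Q_S$ and average over $S$. The regret is at most $n+T(\Delta+\deco_\gamma)+3\gamma(B+2)$.

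To prove \eqref{eq:regL}, play arbitrarily in the first two rounds. For $n=2,4,8,\dots$ with $n<T$, restart Lemma~\ref{lem:exo} on rounds $n+1,\dots,\min\{2n,T\}$. As the prior, use the cover of Theorem~\ref{thm:exchange} built from the first $n$ contexts. An epoch of length $\ell\le n$ has regret at most
\[
\ell\,(C\Delta+\deco_\gamma)+C\,\sL\Lambda\log^2n+C\gamma\,\sL\log n .
\]
There are at most $\log_2T$ epochs. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

The construction is inspired by the problem of estimating the maximum in \citet{emx2019}.

Let $\cX$ be the disjoint union of sets $\cX_n$ of size $n^4$, for $n\ge1$. An action is a pair $(y,b)$, where $b$ is a bit and $y$ is a subset of some $\cX_n$ with $|y|\le n^2$. A model consists of an integer $n$, a set $V\subseteq\cX_n$ of size $n$, and a bit $\theta_y$ for every $y$. Its mean reward is
\[
f(x,(y,b))=\mathbf 1\{x\in V\cap y,\ b=\theta_y\}.
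\]
Outside $V$ every action is optimal.

\emph{Upper bound on $\sL$.} Given $\nu$, let $y_n=\{x\in\cX_n:\nu(x)\ge n^{-2}\}$, which has at most $n^2$ elements. Let $\pi_b$ play $(y_n,b)$ on $\cX_n$ for every $n$. For a model with parameter $n$, one of $\pi_0$ and $\pi_1$ has gap $\nu(V\setminus y_n)\le1/n$. This handles $n\ge1/\Delta$. For $n<1/\Delta$, consider the random policy that plays $(\{x\},b_x)$ at $x$, with independent fair bits $b_x$. It has gap zero with probability at least $2^{-n}\ge2^{-1/\Delta}$. Mixing these three policies with equal weights gives $\sL(\Delta)\le1+\log3+(\log2)/\Delta$.

\emph{Lower bound on regret.} Fix $T$ and a large $n$. Draw $V$ uniformly, let the $\theta_y$ be independent fair bits, and let $\nu$ be uniform on $V$. All contexts lie in $V$, so the history depends on $V$ only through the contexts seen. Given the history, $x_t$ repeats an earlier context with probability at most $T/n$. Otherwise it is uniform on the unseen points of $\cX_n$. Hence $x_t$ belongs to a previously played set $y$ with probability at most $T/n+Tn^2/(n^4-T)$.

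Suppose that it does not. Then the chosen action either has $x_t\notin y$, or uses a set $y$ whose bit $\theta_y$ is independent of everything observed. In both cases the expected gap is at least $1/2$. Letting $n\to\infty$ gives $\Reg^\star(T)\ge T/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Lower bounds.}
The terms $\sK$ and $\sL$ in \eqref{eq:mainlow} come from Theorem~\ref{thm:lower} and Proposition~\ref{prop:compare}.

For the DEC term we use the regret lower bound of \citet{chen2024}. It is their Theorem D.1 for structured observations, and is established in the proof of their Theorem 22 for Gaussian bandits. For a convex class with one context, it implies the following. With $\eps=1/(100\sqrt T)$, every algorithm has regret at least $\frac T2(\decc_\eps-10\eps)-1$, with probability at least $0.01$, under some model. Taking $\nu$ to be a point mass and then the supremum over contexts, we get
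\[
\Reg^\star(T)\ge0.01\Big(\frac T2(\decc_\eps-10\eps)-1\Big).
\]
Assume $\Ts(\Delta)<\infty$, and let $T$ be the least multiple of $\Ts(\Delta)$ that is at least $\Delta^{-2}$. Then $T\le2\Tb(\Delta)$. Restarting an algorithm every $\Ts(\Delta)$ rounds shows that $\Reg^\star(T)\le\Delta T$. Hence $\decc_\eps\le200\Delta+2/T+10\eps\le203\Delta$. Since $\eps\le\Delta$, we conclude that $\Td(203\Delta)\le2\cdot10^4\,\Tb(\Delta)$.

For Gaussian bandits, Theorem~\ref{thm:bandit} and the convexity of each $\cF_x$ give
\[
\frac{\Lambda(4\Delta)}\Delta\le3\Ts(\Delta)+\frac{\log(2/\Delta)+3}\Delta\le C\,\Tb(\Delta).
\]
All the complexity measures are nonincreasing in $\Delta$, so we may evaluate them at a common scale $C\Delta$.

\paragraph{From the constrained to the offset DEC.}
We adapt the multiscale mixture in Theorem G.5 of \citet{chen2024}. Assume $\Td(\Delta)<\infty$, and pick $\eps\le\Delta$ with $\decc_\eps\le\Delta$ and $\eps^{-2}\le2\Td(\Delta)$. Put $\beta=\creg\Delta/\eps\ge1$. By Assumption~\ref{as:reg}, $\decc_{\eps'}\le\beta\eps'$ for all $\eps'\in[\eps,1]$.

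Fix $x$ and $\bar M\in\co\cM_x$. Let $I=\lceil\log_2(1/\eps)\rceil$ and $\eps_i=\min\{2^i\eps,1\}$ for $0\le i\le I$. Choose $p_i$ such that $\E_{p_i}g^M\le2\beta\eps_i$ for every $M\in\co\cM_x$ with $\E_{p_i}D^2(M,\bar M)\le\eps_i^2$. Let $p=\sum_i\alpha_ip_i$, where $\alpha_i=2^{-i}/(I+1)$ for $i\ge1$ and $\alpha_0$ is the remaining weight. Then $\alpha_0\ge1/(I+1)$ and $\E_p\,g^{\bar M}\le4\beta\eps$.

Fix $M\in\co\cM_x$, and write $\delta^2=\E_pD^2(M,\bar M)$. Let $j$ be the first index with $\E_{p_j}D^2(M,\bar M)\le\eps_j^2$. It exists because $\eps_I=1$. By \eqref{eq:D},
\[
\max f^M\le\E_{p_j}f^M+2\beta\eps_j\le\max f^{\bar M}+4\beta\eps_j .
\]
If $j\ge1$, then $\delta^2\ge\alpha_{j-1}\eps_{j-1}^2\ge\eps\eps_j/(2(I+1))$. So in all cases $\eps_j\le\eps+2(I+1)\delta^2/\eps$. It follows that
\[
\E_p\,g^M\le4\beta\eps_j+4\beta\eps+\sqrt2\,\delta\le9\beta\eps+\frac{9\beta(I+1)}\eps\,\delta^2 .
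\]
We have shown that
\[
\deco_\gamma\le9\creg\Delta\qquad\text{for}\qquad\gamma=\frac{9\beta(I+1)}\eps\le C\creg\Delta\,\Td(\Delta)\log\Td(\Delta).
\]

\paragraph{Upper bounds.}
Insert this $\gamma$ into Theorem~\ref{thm:regret}, and recall that $\Td(\Delta)\ge\Delta^{-2}$. The right side of \eqref{eq:regK} is at most $C\creg\Delta T$ for some $T=\tO(\Td(\Delta)\sK(\Delta))$. The right side of \eqref{eq:regL} is at most $C\creg\Delta T$ for some
\[
T=\tO\Big(\Td(\Delta)\,\sL(\Delta)+\frac{\sL(\Delta)\Lambda(\Delta)}\Delta\Big)=\tO\big(\sE(\Delta)\,\sL(\Delta)\big).
\]
Both products are at least $\Delta^{-2}$, so they also bound $\Tb(C\creg\Delta)$ up to logarithmic factors. This proves \eqref{eq:mainup}. \qed

\end{document}
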